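\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pt}{\widetilde{\mathbb{P}}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\hfill$\square$\par\bigskip}

\begin{document}

\title{\bf Optimally Robust and Efficient M-Estimation under Arbitrary Random Censoring with Stochastic Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Basu proved the asymptotic normality of robust M-estimators for censored life-times with stochastic covariates. Their theorem needs censoring that is independent of the life-time, leaves its whole range observable, and is light in the tail. They left open the choice of an optimal $\psi$-function. We remove the three restrictions, by replacing the Kaplan--Meier weights with conditional expectations under the model, and we determine the optimal $\psi$-function. For a parametric model that is differentiable in quadratic mean, we construct one estimator that is asymptotically normal under every conditionally independent censoring law for which the parameter is identifiable with non-singular information. The censoring law is neither modelled nor estimated. Given any bound $k_n=o(n)$ on the number of arbitrary outliers, the estimator is locally asymptotically minimax for over- and undershoot, with the exact constant. If $k_n=o(\sqrt n)$, it is fully efficient.
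\end{abstract}

\textbf{Keywords:} Censored Data; Covariate-Dependent Censoring; M-Estimator; Optimal Robustness; Influence Function; Accelerated Failure Time Model.

\section{Introduction}

In medical and reliability studies a life-time $Y$ is usually recorded together with covariates $X\in\mathbb{R}^p$, and its observation may be cut short at a censoring time $C$. The data are $n$ independent copies of $(X,Z,\delta)$, where
$$Z=\min(Y,C)\qquad\mbox{and}\qquad \delta=I(Y\le C).$$
Stute (1993, 1996) estimated the joint law $G$ of $(X,Y)$ by the measure $\widehat G$ that puts the Kaplan--Meier weights on the uncensored pairs. He proved a strong law and a central limit theorem for its integrals.

When $G$ belongs to a parametric family, one wants an estimator of the parameter $\theta$ that is efficient and is not upset by outliers. Extending the work of Wang (1999) and Basu et al.~(2006), Ghosh and Basu (2014) studied the roots of
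\begin{equation}\label{KM}
\iint\psi(x,y;\theta)\,d\widehat G(x,y)=0,
\end{equation}
and in particular the minimum density power divergence estimator (MDPDE). Their main result, Theorem 4.4, gives the asymptotic normality of consistent roots under restrictions on the censoring which we recall in Section \ref{S:GB}. They remark that covariate-dependent censoring would call for semi-parametric models such as Cox's. In their Section 4.3 they pose the problem of finding an optimal $\psi$-function.

Several other works bear on these questions. Akritas (2000) weakened the conditions of the central limit theorem for Kaplan--Meier integrals, but a tail condition on the censoring remains. James (1986) replaced $\psi$, at a censored observation, by its conditional expectation under the model, and we use his device. For a single location parameter, Basak (1993) derived optimal robust members of James's class and of an unrestricted class. Del\'eamont and Ronchetti (2022) studied bounded-influence M-estimators for censored data and their optimality in Hampel's sense. Robust estimators for particular regression models are due to Locatelli et al.~(2011), Agostinelli et al.~(2017) and Ghosh and Basu (2019); those of Agostinelli et al.\ are fully efficient given a $\sqrt n$-consistent start. Shen (1995) proved the existence and uniqueness of optimal bounded influence functions in general semi-parametric models. For complete data, the minimax theory of over- and undershoot goes back to Huber (1968) and Rieder (1980). To our knowledge, no estimator has been shown to attain the optimal compromise between variance and bias in a general censored regression model when the censoring law is unknown and may depend arbitrarily on the covariates.

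The present paper constructs such an estimator. Our results are as follows.
\begin{itemize}
\item Asymptotic normality holds for general, possibly non-smooth, $\psi$-functions, with no tail or follow-up condition and with covariate-dependent censoring. The initial estimator is constructed rather than assumed (Theorems \ref{T:init} and \ref{T:gen}).
\item An estimator whose $\psi$-function is chosen by a convex programme is asymptotically normal with the optimal influence function, whatever the censoring law (Theorem \ref{T:main}, our main result).
\item For every number $k_n=o(n)$ of arbitrary outliers, no estimator improves on it to first order (Theorem \ref{T:minimax}).
\end{itemize}
The key fact is Lemma \ref{L:rep}: every bounded influence function that is valid under unknown censoring is of James's form, for a complete-data $\psi$ with the same bounds.

Section 2 gives the set-up and this lemma. Section 3 defines the estimators and treats two regression models. Their asymptotic properties are derived in Section 4 and their optimality in Section 5. Section 6 works out an example, and Section 7 concludes.

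\section{Preliminary Concepts and Results}

\subsection{The Kaplan--Meier Weighted M-estimators}\label{S:GB}

Ghosh and Basu assume that the model is correct and that $\psi$ is differentiable in $\theta$. Their conditions (A1) and (A2) ask that $Y$ and $C$ be independent without common atoms, and that $P(Y\le C|X,Y)=P(Y\le C|Y)$. For a continuous censoring distribution $G_C$, their condition (A3) is
\begin{equation}\label{A3}
\iint\frac{|\psi(x,y;\theta_0)|^2}{1-G_C(y)}\,dG(x,y)<\infty,
\end{equation}
and (A4) and (A6) are further integrability conditions. Condition (A5) asks that $C$ be unbounded or extend beyond the range of $Y$. Without (A5), the left side of (\ref{KM}) converges to a truncated integral (Stute, 1993), which in general does not vanish at $\theta_0$. A theorem free of these conditions must therefore change the estimating equation.

\subsection{The Censoring Scheme and the Model}

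Let $V=v(X)$ be a given Borel function of the covariates, with values in a Euclidean space. We allow $C=\infty$ and ties between $Y$ and $C$. In the spirit of Lopez (2011), we assume:
\begin{itemize}
\item[(M1)] $Y$ and $C$ are independent given $V$, and $P(Y\le C|X,Y)=P(Y\le C|V,Y)$.
\end{itemize}
For constant $V$ this follows from (A1) and (A2). For $V=X$ it is the usual conditional independence.

Let $K(dt|v)$ be the conditional law of $C$. We work with the observation
$$O=(V,Z,\delta,\delta X).$$
For $V=X$ this is all the data, and for constant $V$ it contains all that $\widehat G$ uses. Under (M1), the law of $O$ is the same as if $C$ were independent of $(X,Y)$ given $V$. Indeed, in both cases the uncensored pairs have the law $K([y,\infty]|v(x))\,dG(x,y)$, and $(V,Y,C)$ has the same law. We compute with this conditionally independent version throughout.

Let $B$ be either a constant or equal to $V$, and leave its law $\nu$ unspecified. The model says that, given $B$, the pair $(X,Y)$ has a density $g_\theta>0$ with respect to a fixed kernel. Here $\theta$ ranges over an open set $\Theta\subset\mathbb{R}^d$ and includes any parameters of the covariate distribution. The main cases are:
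\begin{itemize}
\item[(a)] $V$ and $B$ constant: the fully parametric set-up of Ghosh and Basu;
\item[(b)] $V=X$ and $B$ constant: the same model with covariate-dependent censoring;
\item[(c)] $V=B=X$: covariate-dependent censoring, with only the law of $Y$ given $X$ modelled.
\end{itemize}

Write $\eta=(\nu,K)$, and let $P_{\theta,\eta}$ be the law of $O$. The true values are $(\theta_0,\eta_0)$. The symbols $P_\theta$, $G_\theta$, $E_\theta$ refer to $(\theta,\eta_0)$, and $P$, $G$, $E$, $\|\cdot\|_1$, $\|\cdot\|_2$ refer to $(\theta_0,\eta_0)$. We write $Pf=\int f\,dP$ and $\osc f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm. Put $L_\theta=g_\theta/g_{\theta_0}$.
\begin{itemize}
\item[(M2)] The map $\theta\mapsto L_\theta$ is continuous in $L^1(G)$, and for some $u\in L^2(G)^d$,
$$\big\|L_\theta^{1/2}-1-\tfrac12(\theta-\theta_0)^Tu\big\|_2=o(|\theta-\theta_0|).$$
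\end{itemize}
We call a function $\psi(x,y)$ \emph{$\theta$-centred} if $E_\theta[\psi|B]=0$, and \emph{centred} if this holds at $\theta_0$. The score $u$ is centred, since $E[L_\theta|B]=1$.

Fix for each $\theta$ a regular conditional law of $(X,Y)$ given $V$. James's transform is
$$T_\theta\psi(O)=\delta\,\psi(X,Z)+(1-\delta)\,E_\theta[\psi(X,Y)\,|\,V=v,\ Y>t]\Big|_{v=V,\ t=Z},$$
where the last expectation is set to $0$ if $Y>t$ has conditional probability zero. It does not involve $\eta$, yet it is a version of the conditional expectation of $\psi$ given $O$ under every $(\theta,\eta)$. Splitting according to whether $Y\le C$ gives, for every $\eta$,
\begin{equation}\label{unb}
E_{\theta,\eta}[T_\theta\psi\,|\,V,C]=E_\theta[\psi\,|\,V].
\end{equation}
Put $T=T_{\theta_0}$, $s=Tu$ and $\cI=Pss^T$. Our last assumption is:
\begin{itemize}
\item[(M3)] $P_\theta\ne P$ for $\theta\ne\theta_0$, and the information matrix $\cI$ is non-singular.
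\end{itemize}
Its first part is necessary for consistent estimation of $\theta$, and its second for regular $\sqrt n$-consistent estimation. Conditions (M1)--(M3) are in force from now on.

We use two standard facts. First, differentiability in quadratic mean passes to any statistic, the new score being the conditional expectation of the old one (Le Cam and Yang, 1988). Thus $(P_\theta)$ has this property with score $s$. Second, this property implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Consequently, for $h_n\to h$, the $n$-fold products of $P_{\theta_0\pm h_n/\sqrt n}$ and of $P$ are mutually contiguous. By the Neyman--Pearson lemma, the least sum of error probabilities in testing between the two signs tends to $2\Phi(-\|h^Ts\|_2)$, where $\Phi$ is the standard normal distribution function.

\subsection{Influence Functions under Unknown Censoring}

The bounded scores for $\nu$ and $K$ give rise to the observed-data scores
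\begin{equation}\label{nuis}
\kappa=E[\kappa_1(B)+\kappa_2(V,C)\,|\,O],\qquad \kappa_1,\kappa_2\mbox{ bounded},\quad E\kappa_1=0,\quad E[\kappa_2|V]=0.
\end{equation}
The functions of mean zero that are orthogonal to all of them form the closed subspace
$$\cH=\{\xi\in L^2(P):\ E[\xi|V,C]=E[\xi|V],\ \ E[\xi|B]=0\}.$$
Fix a non-zero $e\in\mathbb{R}^d$, for example a coordinate vector. The influence function of any regular asymptotically linear estimator of $e^T\theta$ lies in
$$\cH_e=\{\xi\in\cH:\ P[\xi s]=e\}.$$
It is known that, under coarsening at random, $\cH$ is the $L^2$ closure of the transforms $T\psi$ (see van der Laan and Robins, 2003). Robustness needs an exact representation that preserves bounds.

\begin{lemma}\label{L:rep}
(i) If $\psi\in L^2(G)$ is centred, then $T\psi\in\cH$.

(ii) If $\xi\in\cH$ and $l\le\xi\le l'$ almost surely, then $\xi=T\psi$ for a centred $\psi$ with $l\le\psi\le l'$ everywhere.
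\end{lemma}
\begin{pf}
Part (i) follows from (\ref{unb}). For (ii), note that $0\in[l,l']$, and take a version of $\xi$ with values in $[l,l']$. Write $\xi^{(1)}(x,y)$ for its value at an uncensored observation and $\xi^{(0)}(v,t)$ for its value at an observation censored at $t$. Let $G_v$ be the law of $(X,Y)$ given $V=v$, and let $A(v)=E[\xi|V=v]$. Since $\xi\in\cH$, for almost every $v$ and $K(\cdot|v)$-almost every $t$,
\begin{equation}\label{rep}
A(v)-\int_{y\le t}\xi^{(1)}dG_v=G_v(y>t)\,\xi^{(0)}(v,t),
\end{equation}
the right side being $0$ at $t=\infty$. Almost every $t$ also satisfies $K([t,\infty]|v)>0$. Among the $t$ with both properties we can choose a non-decreasing sequence $t_i$ such that the sets $\{y\le t_i\}$ increase to
$$U_v=\{y:\ K([y,\infty]|v)>0\}.$$
Taking the limit in (\ref{rep}), we find
$$l\,G_v(y\notin U_v)\ \le\ A(v)-\int_{y\in U_v}\xi^{(1)}dG_v\ \le\ l'\,G_v(y\notin U_v).$$
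With $v=v(x)$, define $\psi(x,y)=\xi^{(1)}(x,y)$ for $y\in U_v$. For $y\notin U_v$, define $\psi(x,y)$ as the middle term above divided by $G_v(y\notin U_v)$. Use the value $0$ if this probability vanishes or if $v$ lies in the exceptional null set.

Then $\psi$ is measurable, $l\le\psi\le l'$, and $E[\psi|V]=A(V)$, so $\psi$ is centred. For the $t$ considered above, the left side of (\ref{rep}) now equals $\int_{y>t}\psi\,dG_v$. Hence $T\psi=\xi$ almost surely on $\{\delta=0\}$. On $\{\delta=1\}$ we have $Y\in U_V$ almost surely, so the equality holds there too.
\end{pf}

\section{M-Estimation under Arbitrary Censoring with Covariates}

\subsection{General Parametric Models and Estimating Functions}

We suppose that at most $k_n$ of $O_1,\ldots,O_n$ are replaced by arbitrary values, where $k_n=o(n)$ is given and may be zero. The replacement rule may be randomized and may depend on the whole sample and on the true parameters. Let $\Pn$ and $\Pt$ be the empirical measures before and after replacement; only $\Pt$ is available. Put
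$$a_n=n^{-1/2}+k_n/n .$$

Consider the rational linear combinations of indicators of bounded half-open boxes in $\mathbb{R}^{p+1}$ with rational vertices. Let $\varphi_1,\varphi_2,\ldots$ enumerate those whose range has diameter at most one. For a bounded $\varphi$ with positive and negative parts $\varphi^\pm$, define
$$A^\pm=E_\theta[\varphi^\pm|B],\qquad \chi^\pm=\frac{\min(A^+,A^-)}{A^\pm},\qquad [\varphi]_\theta=\chi^+\varphi^+-\chi^-\varphi^-,$$
with $0/0=1$. This makes $\varphi$ $\theta$-centred by shrinking its heavier part. Our basic estimating functions are
$$\psi_j(\theta)=[\varphi_j]_\theta,\qquad \xi_j(\theta)=T_\theta\psi_j(\theta),\qquad j\ge1 .$$
They are determined by the parametric model alone. Each takes all its values in an interval of length one containing $0$. By (\ref{unb}),
\begin{equation}\label{zero}
P_{\theta,\eta}\,\xi_j(\theta)=0\qquad\mbox{for every }\eta .
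\end{equation}

\begin{definition}
Let $w(\theta)=|\theta|+1/{\rm dist}(\theta,\Theta^c)$. The initial estimator $\tilde\theta_n$ minimizes
$$\widehat D(\theta)+a_nw(\theta),\qquad\mbox{where }\ \widehat D(\theta)=\sum_{j\ge1}2^{-j}\,|\Pt\xi_j(\theta)|,$$
over the grid $\Theta\cap a_n\mathbb{Z}^d$. Ties are broken by a fixed ordering.
\end{definition}
The minimum exists because the sublevel sets of $w$ are compact. Below, $e_1,\ldots,e_d$ are the coordinate vectors. Where a formula is undefined, which will happen with probability tending to zero, the estimator may be given any value.

\begin{definition}\label{D:gen}
Let $k_n=0$, let $\psi(\theta)=\psi(\cdot,\cdot;\theta)$ be $\mathbb{R}^d$-valued and $\theta$-centred, and put $\lambda_n(\theta)=\Pn T_\theta\psi(\theta)$. The one-step M-estimator for $\psi$ is
$$\hat\theta_n^\psi=\tilde\theta_n+\widehat J_\psi^{-1}\lambda_n(\tilde\theta_n),$$
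where the $i$-th column of $\widehat J_\psi$ is $\sqrt n\{\lambda_n(\tilde\theta_n)-\lambda_n(\tilde\theta_n+e_i/\sqrt n)\}$.
\end{definition}

We next let the data choose $\psi$. Fix a normal quantile $z>0$. An average of the influence function $\xi$ has standard deviation $\|\xi\|_2/\sqrt n$, and $k_n$ replacements move it by at most $(k_n/n)\osc\xi$. This suggests the error bound
\begin{equation}\label{ell}
\ell_n=\inf_{\xi\in\cH_e}\Big\{\frac{z}{\sqrt n}\|\xi\|_2+\frac{k_n}{n}\osc\xi\Big\}=a_nR(\alpha_n,\beta_n),
\end{equation}
where, with the convention $0\cdot\infty=0$,
$$R(\alpha,\beta)=\inf_{\xi\in\cH_e}\{\alpha\|\xi\|_2+\beta\osc\xi\},\qquad \alpha_n=\frac z{\sqrt n\,a_n},\qquad \beta_n=\frac{k_n}{na_n}.$$
Note that $\alpha_n/z+\beta_n=1$.

\begin{definition}\label{D:opt}
Let $m=\lceil\log(2+1/a_n)\rceil$. Define the $m\times m$ matrix $\widehat\Sigma$ and the $d\times m$ matrix $\widehat J$ by
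$$\widehat\Sigma_{ij}=\Pt[\xi_i(\tilde\theta_n)\xi_j(\tilde\theta_n)],\qquad
\widehat J_{ij}=a_n^{-1/2}\,\Pt[\xi_j(\tilde\theta_n)-\xi_j(\tilde\theta_n+a_n^{1/2}e_i)].$$
Let $\hat c$ minimize the strictly convex function
$$\widehat F(c)=\alpha_n(c^T\widehat\Sigma c)^{1/2}+\beta_n|c|_1+m|\widehat Jc-e|+|c|^2/m$$
over $\{c\in\mathbb{R}^m:|c|_1\le m\}$. The optimal M-estimator of $e^T\theta$ and its estimated error bound are
$$\hat\tau_n=e^T\tilde\theta_n+\sum_{j\le m}\hat c_j\,\Pt\xi_j(\tilde\theta_n),\qquad
\hat\ell_n=\frac z{\sqrt n}(\hat c^T\widehat\Sigma\hat c)^{1/2}+\frac{k_n}n|\hat c|_1 .$$
\end{definition}

The discretized one-step method is Le Cam's (see van der Vaart, 1998, Section 5.7), and Rieder (1994) uses it for optimally robust estimation. Exact unbiasedness in a linear nuisance parameter, as in (\ref{zero}), was exploited by Bickel (1982). For a fixed finite set of moment conditions, Armstrong and Koles\'ar (2021) choose the coefficients by a similar $\ell^1$-penalized trade-off.

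\subsection{Application (I): The Exponential Regression Model}

On $\{\delta=1\}$ we have $dP_\theta/dP=L_\theta(X,Y)$ and $s=u(X,Y)$. Suppose that, in case (a) or (b), the Lebesgue densities $g_\theta$ and the score are real analytic in $(x,y)$ on a connected open support. A non-zero analytic function vanishes only on a null set. Hence, if (M3) holds for complete data, it holds for censored data as soon as
$$P(\delta=1)>0 .$$

This applies to the model of Ghosh and Basu in which $Y=e^{X^Tb}\epsilon$, with $\epsilon$ standard exponential, $X\sim N_p(\gamma,I_p)$ and $\theta=(b,\gamma)$. Our results therefore cover every censoring law satisfying (M1) under which a failure can be observed.

In contrast, let $b\ne0$ and let $C$ be independent of $(X,Y)$ and exponential with any rate $c>0$. The MDPDE with tuning parameter $\omega\ge0$ has $\psi=\zeta-u\,g_{\theta_0}^\omega$ for a constant vector $\zeta$. For fixed $x\ne0$ and large $y$, $|\psi|$ is at least a positive multiple of $\exp(-\omega ye^{-x^Tb})$. The integral over $y$ in (\ref{A3}) thus diverges when $(1+2\omega)e^{-x^Tb}<c$, and such $x$ have positive probability. So (A3) fails for every tuning parameter and every censoring rate.

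\subsection{Application (II): Accelerated Failure Time Models}

Let $\log Y=X^Tb+\sigma\epsilon$ and $\theta=(b,\sigma)$. Suppose that $\epsilon$ is independent of $X$ and has a known positive analytic density with finite Fisher information for location and scale. The Weibull, log-normal and log-logistic models are examples. Take case (c), with any covariate law such that $E|X|^2<\infty$. Then (M2) holds.

If a failure can be observed at the covariate value $x$, it can be observed on an interval of times. By analyticity, $P_\theta=P$ then forces $x^Tb=x^Tb_0$ and $\sigma=\sigma_0$ for almost every such $x$. Similarly, since the location and scale scores are linearly independent, $(h_b,h_\sigma)^Ts=0$ forces $x^Th_b=0$ and $h_\sigma=0$. Thus (M3) holds whenever $E[\delta XX^T]$ is non-singular.

\section{Asymptotic Properties}

Let $\mathcal N_n(M)$ be the set of $(\theta,\nu,K)$ such that
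$$|\theta-\theta_0|\le Ma_n,\qquad |d\nu/d\nu_0-1|\le Ma_n,\qquad |dK/dK_0-1|\le Ma_n .$$
A \emph{local sequence} consists of parameters $(\theta_n,\eta_n)\in\mathcal N_n(M)$, for a fixed $M$, together with rules replacing at most $k_n$ observations. The constant sequence $(\theta_0,\eta_0)$ is a special case. Write $P^{(n)}=P_{\theta_n,\eta_n}$. Its total variation distance from $P$ is $O(a_n)$. Hence, along a local sequence and uniformly over non-random $f$ with $|f|\le1$,
\begin{equation}\label{basic}
|\Pt f-Pf|\ \mbox{ has expectation }\ O(a_n).
\end{equation}
For a finitely supported $c$, put $f_{c,\theta}=\sum_jc_j\xi_j(\theta)$ and $f_c=f_{c,\theta_0}$. Both the supremum norm of $f_{c,\theta}$ and the diameter of its range are at most $|c|_1$, and $f_c\in\cH$.

\begin{lemma}\label{L:dict}
(i) For all $j,\theta,\theta'$,
$$E_{\theta'}|\psi_j(\theta)-\psi_j(\theta')|\le4\|L_\theta-L_{\theta'}\|_1,\qquad
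P_{\theta'}|\xi_j(\theta)-\xi_j(\theta')|\le6\|L_\theta-L_{\theta'}\|_1 .$$

(ii) If $\psi$ is $\theta$-centred with values in an interval of length one, then along some sequence of indices $\psi_j(\theta)\to\psi$ in $L^2(G_\theta)$ and $\xi_j(\theta)\to T_\theta\psi$ in $L^2(P_\theta)$.

(iii) Let $\theta,\theta'$ be within $\rho$ of $\theta_0$, and let the two densities of $\eta'$ with respect to $\eta_0$ be within $\rho$ of one. As $\rho\to0$, uniformly in these quantities and in $c$,
\begin{eqnarray}
\|f_{c,\theta}-f_c\|_2&=&|c|_1O(\rho^{1/2}),\label{cont}\\
P_{\theta',\eta'}f_{c,\theta}&=&(\theta'-\theta)^TP[f_cs]+\|f_c\|_2\,o(\rho)+|c|_1O(\rho^{3/2}).\label{drift}
\end{eqnarray}
\end{lemma}
\begin{pf}
Let $(A^\pm,\chi^\pm)$ belong to $(\varphi,\theta)$ and $(\bar A^\pm,\bar\chi^\pm)$ to $(\bar\varphi,\theta')$, where $|\varphi|,|\bar\varphi|\le1$. Then
$$\bar A^\pm|\chi^\pm-\bar\chi^\pm|\le\chi^\pm|\bar A^\pm-A^\pm|+|\min(A^+,A^-)-\min(\bar A^+,\bar A^-)|\le2\max_\pm|A^\pm-\bar A^\pm|.$$
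The expectation of the last maximum is at most $E_{\theta'}|\varphi-\bar\varphi|+\|L_\theta-L_{\theta'}\|_1$. Therefore
\begin{equation}\label{lip}
E_{\theta'}\big|[\varphi]_\theta-[\bar\varphi]_{\theta'}\big|\le5E_{\theta'}|\varphi-\bar\varphi|+4\|L_\theta-L_{\theta'}\|_1 ,
\end{equation}
which gives the first bound in (i). Next, for $|\psi|\le1$, let $\varsigma(O)$ be the sign of $T_{\theta'}\psi-T_\theta\psi$. The variable $\varsigma\cdot(\psi-T_\theta\psi)$ is bounded by $2$. Its mean is $0$ under $\theta$ and $P_{\theta'}|T_{\theta'}\psi-T_\theta\psi|$ under $\theta'$. The latter is thus at most $2\|L_\theta-L_{\theta'}\|_1$, and the second bound follows.

For (ii), approximate $\psi$ in $L^1(G_\theta)$ by rational step functions. Truncate them at rational levels so that they are among the $\varphi_j$. Since $[\psi]_\theta=\psi$, the bound (\ref{lip}) gives convergence in $L^1$, and boundedness gives it in $L^2$. Finally, $T_\theta$ is a contraction.

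For (iii), (M2) gives
$$L_\theta-1=2(L_\theta^{1/2}-1)+(L_\theta^{1/2}-1)^2=(\theta-\theta_0)^Tu+r_1+r_2,$$
with $\|r_1\|_2=o(\rho)$ and $\|r_2\|_1=O(\rho^2)$. In particular $\|L_\theta-1\|_1=O(\rho)$, and (\ref{cont}) follows from (i). Let $\Delta=1+O(\rho)$ be the product of the two nuisance densities. By (\ref{zero}),
\begin{eqnarray*}
P_{\theta',\eta'}f_{c,\theta}&=&E[(L_{\theta'}-L_\theta)\,\Delta\, f_{c,\theta}]\\
&=&(\theta'-\theta)^TP[f_{c,\theta}s]+\|f_{c,\theta}\|_2\,o(\rho)+|c|_1O(\rho^2).
\end{eqnarray*}
Together with (\ref{cont}), this proves (\ref{drift}).
\end{pf}

\begin{lemma}\label{L:id}
(i) There are indices $j_1,\ldots,j_d$ for which the vectors $P[\xi_{j_i}(\theta_0)s]$ form a basis of $\mathbb{R}^d$.

(ii) Let $D(\theta)=\sum_j2^{-j}|P\xi_j(\theta)|$. On each compact subset of $\Theta$ we have $D(\theta)\ge c_0|\theta-\theta_0|$ for some $c_0>0$.
\end{lemma}
\begin{pf}
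Suppose that $h^Ts$ is orthogonal to all $\xi_j(\theta_0)$. By Lemma \ref{L:dict}(ii), it is orthogonal to $T\psi$ for every bounded centred $\psi$. Truncating $h^Tu$ and subtracting the conditional mean given $B$, we obtain such $\psi$ converging to $h^Tu$ in $L^2$. Hence $h^T\cI h=0$, so $h=0$. This proves (i).

By (i) and (\ref{drift}), the bound in (ii) holds near $\theta_0$. The laws $P_\theta$ are mutually absolutely continuous, so Lemma \ref{L:dict}(i) and dominated convergence show that $D$ is continuous. It remains to show that $D(\theta)=0$ implies $\theta=\theta_0$.

If $D(\theta)=0$, Lemma \ref{L:dict}(ii) gives $PT_\theta\psi=0$ for all bounded $\theta$-centred $\psi$. Take $\psi=\varphi-E_\theta[\varphi|B]$ with $\varphi$ bounded, and let $H=dP/dP_\theta$. Then
$$E_\theta\varphi=PT_\theta\varphi=E_\theta[H(O)\varphi(X,Y)],$$
so $E_\theta[H(O)|X,Y]=1$. The conditional law of $O$ given $(X,Y)$ does not depend on $\theta$, and $G\ll G_\theta$. Hence $PH=1$, that is, $P_\theta H^2=1=(P_\theta H)^2$. Thus $H=1$ almost surely, and $\theta=\theta_0$ by (M3).
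\end{pf}

\subsection{Consistency and Asymptotic Normality of General M-estimators}

\begin{theorem}\label{T:init}
Along every local sequence, $\tilde\theta_n-\theta_0=O_P(a_n)$.
\end{theorem}
\begin{pf}
Put $\mathcal E_n(\theta)=\sum_j2^{-j}|(\Pn-P^{(n)})\xi_j(\theta)|$. Uniformly in $\theta$,
$$|\widehat D(\theta)-D(\theta)|\le\mathcal E_n(\theta)+O(a_n).$$
By Hoeffding's inequality, $\exp\{n|(\Pn-P^{(n)})\xi_j(\theta)|^2\}$ has mean at most $3$. By Jensen's inequality, so has $\exp\{n\mathcal E_n(\theta)^2\}$. Thus $\Pr(\mathcal E_n(\theta)>t)\le3e^{-nt^2}$.

At the grid point nearest to $\theta_0$ the criterion is $O_P(a_n)$, by Lemma \ref{L:dict}(i). Hence $\widehat D(\tilde\theta_n)=O_P(a_n)$ and $w(\tilde\theta_n)=O_P(1)$. So, with probability as close to one as we wish, $\tilde\theta_n$ lies in a fixed compact subset of $\Theta$. Let $c_0$ be the constant of Lemma \ref{L:id} for this set.

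Since $na_n^2\ge1$, the probability that $\mathcal E_n(\theta)>c_0|\theta-\theta_0|/2$ at some grid point with $|\theta-\theta_0|>Aa_n$ is at most
$$\sum 3\exp\{-c_0^2|\theta-\theta_0|^2/(4a_n^2)\},$$
the sum being over these grid points. It tends to zero as $A\to\infty$, uniformly in $n$. Outside this event, either $|\tilde\theta_n-\theta_0|\le Aa_n$, or $c_0|\tilde\theta_n-\theta_0|/2\le\widehat D(\tilde\theta_n)+O(a_n)$.
\end{pf}

The number of grid points within $Aa_n$ of $\theta_0$ is bounded in $n$. Consequently, a remainder that tends to zero in probability along every non-random grid sequence $\vartheta_n=\theta_0+O(a_n)$ also does so at $\tilde\theta_n$. We call this the \emph{grid argument}.

The next result is the counterpart of Theorems 4.4 and 4.5 of Ghosh and Basu. Its moment condition does not involve the censoring, and $\psi$ need not be differentiable.

\begin{theorem}\label{T:gen}
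In Definition \ref{D:gen}, suppose that $\psi(\theta)L_\theta^{1/2}\to\psi(\theta_0)$ in $L^2(G)$ as $\theta\to\theta_0$, and that $J_\psi=P[T\psi(\theta_0)\,s^T]$ is non-singular. Then, under $P$,
$$\sqrt n(\hat\theta_n^\psi-\theta_0)\ \mathop{\longrightarrow}^{\mathcal D}\ N\big(0,\ J_\psi^{-1}\,{\rm Cov}[T\psi(\theta_0)]\,(J_\psi^{-1})^T\big).$$
\end{theorem}
\begin{pf}
We claim that, for non-random $\vartheta_n=\theta_0+O(n^{-1/2})$,
\begin{equation}\label{lin}
\sqrt n\,\lambda_n(\vartheta_n)-\sqrt n\,\lambda_n(\theta_0)+J_\psi\sqrt n(\vartheta_n-\theta_0)=o_P(1).
\end{equation}
The left side is linear in $\psi$, and we treat one coordinate at a time. For a fixed combination $\sum_jc_j\psi_j(\theta)$, the claim follows from (\ref{cont}), (\ref{drift}) and Chebyshev's inequality.

By truncation and Lemma \ref{L:dict}(ii), choose $c$ so that $\psi^\circ(\theta)=\psi(\theta)-\sum_jc_j\psi_j(\theta)$ satisfies $\|\psi^\circ(\theta_0)\|_2<\varepsilon$. The hypothesis and Lemma \ref{L:dict}(i) give $E_{\vartheta_n}\psi^\circ(\vartheta_n)^2<\varepsilon^2$ for large $n$. Hence, for $\psi^\circ$, the first term of (\ref{lin}) has second moment at most $\varepsilon^2$ under $P_{\vartheta_n}$. The other two terms are $O(\varepsilon)$ in $L^2$ under $P$. Letting $\varepsilon=\varepsilon_n\to0$ slowly enough and using contiguity proves (\ref{lin}).

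The grid argument now gives $\widehat J_\psi\to J_\psi$ in probability and $\sqrt n(\hat\theta_n^\psi-\theta_0)=J_\psi^{-1}\sqrt n\,\lambda_n(\theta_0)+o_P(1)$. The ordinary central limit theorem completes the proof.
\end{pf}

\subsection{Properties of the Optimal M-estimator}

Our main theorem needs no condition beyond (M1)--(M3).

\begin{theorem}\label{T:main}
Let $k_n=o(n)$. The following statements hold along every local sequence.
\begin{itemize}
\item[(i)] Suppose that $k_n/\sqrt n\to r\in[0,\infty)$. Then $z\|\xi\|_2+r\osc\xi$ has a unique minimizer $\xi_r^*$ in $\cH_e$, and
$$\sqrt n(\hat\tau_n-e^T\theta_n)=N_n+b_n,\qquad N_n\mathop{\longrightarrow}^{\mathcal D}N(0,\|\xi_r^*\|_2^2),\qquad |b_n|\le r\osc\xi_r^*+o_P(1).$$
If no observation is replaced, then $b_n=o_P(1)$. At $(\theta_0,\eta_0)$ one may take $N_n=\sqrt n\,\Pn\xi_r^*$. For $r=0$ we have $\xi_0^*=e^T\cI^{-1}s$, so the limit law is $N(0,e^T\cI^{-1}e)$.
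\item[(ii)] If $k_n/\sqrt n\to\infty$, then $|\hat\tau_n-e^T\theta_n|\le(k_n/n)\{R(0,1)+o_P(1)\}$.
\item[(iii)] In all cases, $\hat\ell_n/\ell_n\to1$ in probability.
\end{itemize}
\end{theorem}
\begin{pf}
Passing to subsequences, we may assume that $(\alpha_n,\beta_n)\to(\alpha,\beta)$. The limit is $(z,r)/(1+r)$ in case (i) and $(0,1)$ in case (ii).

\emph{Step 1: the function $R$.}
By Lemma \ref{L:id}(i), every $y\in\mathbb{R}^d$ equals $P[f_cs]$ for some $c$ supported on $j_1,\ldots,j_d$ with $|c|_1=O(|y|)$. We call the addition of such a term a \emph{correction}. In particular, $\cH_e$ has bounded elements and $R$ is finite.

The function $\xi_0^*=e^T\cI^{-1}s$ lies in $\cH_e$. It is the projection of every element of $\cH_e$ on the span of $s$, so it has the least norm. Truncating and recentring $e^T\cI^{-1}u$, applying $T$ and making a correction, we see that $\xi_0^*$ is an $L^2$ limit of bounded elements of $\cH_e$. So the infimum defining $R$ may be restricted to bounded $\xi$, also when $\beta=0$.

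As an infimum of linear functions, $R$ is upper semicontinuous on $[0,\infty)^2$. Being monotone and homogeneous, it is also lower semicontinuous. Since $\osc\xi\ge\|\xi\|_2$ on $\cH$, we obtain
$$R(\alpha_n,\beta_n)\to R(\alpha,\beta)\ge(\alpha+\beta)\|\xi_0^*\|_2>0 .$$

\emph{Step 2: the population programme.}
Fix a non-random grid sequence $\vartheta_n=\theta_0+O(a_n)$. Define $J_n$ like $\widehat J$, with $P$ and $\vartheta_n$ in place of $\Pt$ and $\tilde\theta_n$. By (\ref{drift}) with $\rho$ of order $a_n^{1/2}$, uniformly in $c$,
\begin{equation}\label{Jn}
J_nc=P[f_cs]+\|f_c\|_2\,o(1)+|c|_1O(a_n^{1/4}).
\end{equation}
Let $c_n$ minimize
$$F_n(c)=\alpha_n\|f_c\|_2+\beta_n|c|_1+m|J_nc-e|+|c|^2/m$$
over $\{c\in\mathbb{R}^m:|c|_1\le m\}$, and put $f_n=f_{c_n}$. Note that $m\to\infty$, more slowly than any positive power of $1/a_n$.

Take a bounded $\xi\in\cH_e$ and $\varepsilon>0$. By Lemmas \ref{L:rep}(ii) and \ref{L:dict}(ii), there is an index $j$ with
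$$\|(\osc\xi)\,\xi_j(\theta_0)-\xi\|_2<\varepsilon .$$
By (\ref{Jn}), the columns $j_1,\ldots,j_d$ of $J_n$ converge to a basis. Start from the vector whose only non-zero entry is $\osc\xi$, in position $j$. Changing its entries in positions $j_1,\ldots,j_d$ by $O(\varepsilon)+o(1)$, we obtain a vector $c$ with $J_nc=e$ exactly. It is feasible for large $n$, and
$$F_n(c)\le\alpha\|\xi\|_2+\beta\osc\xi+O(\varepsilon)+o(1).$$
Hence $\limsup F_n(c_n)\le R(\alpha,\beta)$.

Since $(\alpha_n+\beta_n)\|f_n\|_2\le F_n(c_n)$, the sequence $\|f_n\|_2$ is bounded. Also $|J_nc_n-e|=O(1/m)$, so (\ref{Jn}) gives $P[f_ns]\to e$. A correction of supremum norm $o(1)$ therefore moves $f_n$ into $\cH_e$. As $\osc f_n\le|c_n|_1$, this shows that $\alpha_n\|f_n\|_2+\beta_n|c_n|_1\ge R(\alpha_n,\beta_n)-o(1)$. We conclude that
\begin{equation}\label{value}
\alpha_n\|f_n\|_2+\beta_n|c_n|_1\to R(\alpha,\beta).
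\end{equation}

\emph{Step 3: convergence when $\alpha>0$.}
Let $\xi$ be the weak $L^2$ limit of a subsequence of $f_n$. Then $\xi\in\cH_e$. Both $\|\cdot\|_2$ and $\osc$ have closed convex sublevel sets. Hence, along this subsequence,
$$\alpha\|\xi\|_2\le\liminf\alpha_n\|f_n\|_2,\qquad \beta\osc\xi\le\liminf\beta_n|c_n|_1 .$$
By (\ref{value}), $\xi$ attains $R(\alpha,\beta)$ and both sequences on the right converge to the quantities on the left. Convergence of the norms makes the weak convergence strong.

If $\xi'$ is another minimizer, comparison with the midpoint gives $\|\xi+\xi'\|_2=\|\xi\|_2+\|\xi'\|_2$. So $\xi'$ is a multiple of $\xi$, and the constraint $P[\xi's]=e$ forces $\xi'=\xi$. Thus $\xi_r^*$ exists and is unique, and along the whole sequence
\begin{equation}\label{strong}
\|f_n-\xi_r^*\|_2\to0,\qquad \beta_n|c_n|_1\to\beta\osc\xi_r^* .
\end{equation}

\emph{Step 4: the empirical programme.}
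Compute the quantities of Definition \ref{D:opt} at $\vartheta_n$ in place of $\tilde\theta_n$. Bounding maxima by sums, we get from (\ref{basic}) and Lemma \ref{L:dict}(i) that
$$\max_{i,j}\big|\widehat\Sigma_{ij}-P[\xi_i(\theta_0)\xi_j(\theta_0)]\big|=O_P(m^2a_n),\qquad
\max_{i,j}|(\widehat J-J_n)_{ij}|=O_P(ma_n^{1/2}),$$
and that $\max_{j\le m}|\Pt\xi_j(\vartheta_n)|=O_P(ma_n)$. Hence $\sup|\widehat F-F_n|=O_P(m^3a_n^{1/2})$ on the feasible set. The function $F_n(c)-|c|^2/m$ is convex, so
$$|\hat c-c_n|^2/m\le F_n(\hat c)-F_n(c_n)\le2\sup|\widehat F-F_n| .$$
It follows that $|\hat c-c_n|_1=O_P(m^{5/2}a_n^{1/4})=o_P(1/m)$. Together with (\ref{value}), this gives $\hat\ell_n/a_n\to R(\alpha,\beta)$ in probability. With $\bar f_n=f_{c_n,\vartheta_n}$, it also gives
$$\hat\tau_n=e^T\vartheta_n+\Pt\bar f_n+o_P(a_n).$$

\emph{Step 5: the expansion.}
By (\ref{drift}) and Step 2, $P^{(n)}\bar f_n=e^T(\theta_n-\vartheta_n)+o(a_n)$. Therefore
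\begin{equation}\label{exp}
\hat\tau_n-e^T\theta_n=(\Pn-P^{(n)})\bar f_n+(\Pt-\Pn)\bar f_n+o_P(a_n).
\end{equation}
The second term is at most $a_n\beta_n|c_n|_1$ in absolute value, and it vanishes if nothing is replaced. Moreover $|\bar f_n|\le m$, $\|\bar f_n-f_n\|_2\to0$ by (\ref{cont}), and $P^{(n)}\bar f_n^2=P\bar f_n^2+O(m^2a_n)$.

In case (ii), the first term of (\ref{exp}) is thus $O_P(n^{-1/2})=o_P(a_n)$, and (\ref{value}) gives the stated bound.

In case (i), $\sqrt na_n\to1+r$, and (\ref{strong}) gives the bound on $b_n$. Lindeberg's theorem shows that $\sqrt n(\Pn-P^{(n)})\bar f_n$ tends in law to $N(0,\|\xi_r^*\|_2^2)$. The limit $\xi_r^*$ is the same for all grid sequences. Hence the functions $\bar f_n$ of two such sequences differ by $o(1)$ in $L^2(P)$, and therefore in $L^2(P^{(n)})$. So one variable $N_n$ serves for all of them, up to $o_P(1)$. When $P^{(n)}=P$, it differs from $\sqrt n\,\Pn\xi_r^*$ by $o_P(1)$.

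The grid argument transfers these conclusions from $\vartheta_n$ to $\tilde\theta_n$.
\end{pf}

Taking $e=e_1,\ldots,e_d$ gives an estimator of the whole vector $\theta$. In case (i) it is jointly asymptotically normal under pure data. If $k_n=o(\sqrt n)$, its limit law under $P$ is $N(0,\cI^{-1})$ even with the outliers present. This is the information bound that would apply if the censoring law were known.

\section{Robustness: Minimaxity and the Optimal Influence Function}

We now compare $\hat\tau_n$ with all estimators $S$ based on the contaminated observations $O_i$. These include every root of (\ref{KM}). Following Huber (1968), define
$${\rm Err}_n(S,\ell,M)=\sup\ \max\big\{\Pr(S-e^T\theta>\ell),\ \Pr(S-e^T\theta<-\ell)\big\},$$
where the supremum is over $(\theta,\eta)\in\mathcal N_n(M)$ and over all rules replacing at most $k_n$ observations. The lower bound below uses the hardest two-point problem, as in Huber (1968), Rieder (1980) and Donoho (1994).

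\begin{theorem}\label{T:minimax}
Let $k_n=o(n)$ and $0<\varepsilon<1$, and let $\ell_n$ be given by (\ref{ell}). For every $M$,
$$\limsup_{n\to\infty}\ {\rm Err}_n\big(\hat\tau_n,(1+\varepsilon)\ell_n,M\big)\le\Phi(-z).$$
For all sufficiently large $M$,
$$\liminf_{n\to\infty}\ \inf_S\ {\rm Err}_n\big(S,(1-\varepsilon)\ell_n,M\big)>\Phi(-z).$$
\end{theorem}
\begin{pf}
For the first assertion, apply Theorem \ref{T:main} to nearly worst local sequences, along subsequences on which $k_n/\sqrt n$ converges in $[0,\infty]$.

Suppose the second assertion fails. Since ${\rm Err}_n$ increases with $M$, there are $n_1<n_2<\cdots$ such that the infimum at $n=n_i$, $M=i$ is at most $\Phi(-z)+1/i$. It therefore suffices to prove the assertion along a subsequence on which $(\alpha_n,\beta_n)\to(\alpha,\beta)$, with $M$ depending on the limit. Write $R=R(\alpha,\beta)$.

First let $\beta>0$. In the space $L_0^1(P)$ of integrable functions with mean zero, consider
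$$\mathcal C=\{f_1+f_2:\ Pf_1=Pf_2=0,\ \|f_1\|_2\le\alpha,\ \|f_2\|_1\le2\beta\}.$$
The gauge of $\mathcal C$ is a norm equivalent to $\|\cdot\|_1$. The corresponding dual norm of a bounded $\xi$ with mean zero is $\alpha\|\xi\|_2+\beta\osc\xi$.

On the subspace of functions $h^Ts+\kappa$, with $\kappa$ as in (\ref{nuis}), consider the functional $h^Ts+\kappa\mapsto e^Th$. It is well defined and continuous, because any bounded element of $\cH_e$ represents it. By the Hahn--Banach theorem it has an extension of the same norm. The function representing this extension lies in $\cH_e$, so the norm is at least $R$. Hence there are $h$, $\kappa$ and $\rho<1$ such that
$$e^Th>(1-\varepsilon)R,\qquad h^Ts+\kappa=f_1+f_2,\qquad \|f_1\|_2\le\rho\alpha,\qquad \|f_2\|_1\le2\rho\beta ,$$
with $Pf_1=Pf_2=0$. By truncating and recentring $f_1$, and increasing $\rho$ slightly, we may take $f_1$ bounded.

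Let $P_\pm$ be the law of $O$ under
$$\theta_\pm=\theta_0\pm a_nh,\qquad d\nu_\pm=(1\pm a_n\kappa_1)\,d\nu_0,\qquad dK_\pm=(1\pm a_n\kappa_2)\,dK_0 .$$
These parameters lie in $\mathcal N_n(M)$ for a fixed $M$. By (M2), $dP_\pm/dP=1\pm a_n(f_1+f_2)+o(a_n)$ in $L^1(P)$. Put $dQ_\pm=(1\pm a_nf_1)\,dP$. The total variation distance between $P_\pm$ and $Q_\pm$ is at most $(\rho+o(1))k_n/n$, and $k_n\to\infty$.

Apply a maximal coupling independently to each observation. This turns a sample from $P_\pm$ into a sample from $Q_\pm$, and with probability tending to one it makes at most $k_n$ changes. If it needs more, leave the sample unchanged. With this replacement rule, the law of the data is within $o(1)$ of $Q_\pm^n$ in total variation.

If $\alpha=0$, then $Q_+=Q_-$. If $\alpha>0$, then $\sqrt na_n\to z/\alpha$, and the family $(1+tf_1)\,dP$ is differentiable in quadratic mean with score $f_1$. In both cases, every test between $Q_+^n$ and $Q_-^n$ has error probabilities summing to at least $2\Phi(-\rho z)-o(1)$.

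Now let $\beta=0$, so that $\alpha=z$ and $\sqrt na_n\to1$. Take $\rho\in(1-\varepsilon,1)$ and
$$h=\rho z\,\cI^{-1}e/(e^T\cI^{-1}e)^{1/2},\qquad \theta_\pm=\theta_0\pm a_nh,\qquad Q_\pm=P_{\theta_\pm},$$
and make no replacements. Then $e^Th=\rho R$ and $\|h^Ts\|_2=\rho z$, so the same bound for tests holds.

In either case $a_ne^Th>(1-\varepsilon)\ell_n$ for large $n$. Consider the test that chooses $\theta_+$ when $S>e^T\theta_0$. An error of this test is an undershoot or an overshoot of more than $(1-\varepsilon)\ell_n$. Thus the lower limit is at least $\Phi(-\rho z)>\Phi(-z)$.
\end{pf}

Together with Theorem \ref{T:main}(iii), the first assertion shows that $\hat\tau_n\pm(1+\varepsilon)\hat\ell_n$ has asymptotic coverage at least $2\Phi(z)-1$, whatever the outliers are.

We next describe the optimal $\psi$-function. Put $q(X,Y)=E[s|X,Y]$.

\begin{proposition}\label{P:form}
(i) Let $0<r<\infty$. Then $\xi_r^*=T\psi_r^*$, where, for some $h\in\mathbb{R}^d$, the function $\psi_r^*$ minimizes $\|T(\psi-h^Tu)\|_2$ among all centred $\psi$ with $\osc\psi\le\osc\xi_r^*$.

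(ii) If $B$ is constant, then $R(0,1)=2\max\{e^Th:\ E|h^Tq|\le1\}$.
\end{proposition}
\begin{pf}
(i) Lemma \ref{L:rep} provides a centred $\psi_r^*$ with $T\psi_r^*=\xi_r^*$ and $\osc\psi_r^*\le\osc\xi_r^*$. As a function of $e$, the minimum $R(z,r)$ is finite and sublinear. Let $h_1$ be a subgradient at the given $e$. Then $z\|\xi\|_2+r\osc\xi\ge P[\xi\,h_1^Ts]$ on $\cH$, with equality at $\xi_r^*$.

Put $\sigma=\|\xi_r^*\|_2$ and $h=\sigma h_1/z$. Let $\xi=T\psi$ with $\psi$ as in the statement, so that $\osc\xi\le\osc\xi_r^*$. Using $2\sigma\|\xi\|_2\le\|\xi\|_2^2+\sigma^2$, we obtain
$$\|\xi\|_2^2-2P[\xi\,h^Ts]\ \ge\ \sigma^2-2P[\xi_r^*\,h^Ts],$$
which is the claim.

(ii) We have $P[(T\psi)s]=E[\psi q]$ and $Eq=0$. By Lemma \ref{L:rep}, $R(0,1)$ is therefore the infimum of $\osc\psi$ over the bounded $\psi$ with $E[\psi q]=e$. The coordinates of $q$ are linearly independent, since $E[qu^T]=\cI$. The norm of $\psi$ as a functional on $L_0^1(G)$ is $(\osc\psi)/2$. The formula follows from the Hahn--Banach theorem applied to $h^Tq\mapsto e^Th$.
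\end{pf}

Without censoring and with constant $B$, part (i) gives the familiar clipped score. Under censoring, clipping is replaced by a projection in the norm $\|T\cdot\|_2$, which depends on $K$. Theorem \ref{T:main} shows that Definition \ref{D:opt} finds this projection without an estimate of $K$.

\section{Numerical Illustration}

Let $Y$ be exponential with rate $e^\theta$, with $\theta_0=0$ and no covariates, and let the target be $\theta$. Let $C$ be independent of $Y$ and exponential with rate $c$, a fact unknown to the statistician. Then
$$s=\delta-Z,\qquad \cI^{-1}=1+c,\qquad q(y)=\{(1+c)e^{-cy}-1\}/c .$$
The function $q$ changes sign at $y_0=c^{-1}\log(1+c)$, and $E|q|=2e^{-y_0}/(1+c)$. By Proposition \ref{P:form}(ii), the minimax error bound for $\sqrt n\ll k_n\ll n$ is
$$\ell_n\sim(1+c)^{1+1/c}\,k_n/n .$$
Treating the censoring law as known amounts to dropping the requirement $\xi\in\cH$. The least oscillation is then $2/P|s|=(1+c)^2/(c+e^{-1-c})$.

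The MDPDE with tuning parameter zero has asymptotic variance $\int_0^\infty e^{(c-1)y}dy=1/(1-c)$ for $c<1$. For $c\ge1$, condition (\ref{A3}) fails. Table \ref{tab} lists values of these exact expressions. Its last two rows show that ignorance of the censoring law has a cost in robustness, although it has none in efficiency.

\begin{table}[h]
\centering
\caption{Asymptotic constants in the exponential model}\label{tab}
\begin{tabular}{l|cccc}\hline
Censoring rate $c$ & $1/4$ & $1/2$ & $1$ & $2$\\
Proportion censored & 20\% & 33\% & 50\% & 67\%\\\hline
Variance of the MDPDE, tuning parameter $0$ & 1.33 & 2.00 & (A3) fails & (A3) fails\\
Variance of $\hat\tau_n$ for $k_n=o(\sqrt n)$ & 1.25 & 1.50 & 2.00 & 3.00\\\hline
Minimax bias constant $R(0,1)$ & 3.05 & 3.38 & 4.00 & 5.20\\
Least oscillation, censoring law known & 2.91 & 3.11 & 3.52 & 4.39\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

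Robust and asymptotically normal M-estimation from censored data with stochastic covariates needs no condition on the tail, the support or the smoothness of the censoring law, beyond identifiability and non-singular information. Under the same assumptions, the best compromise between variance and bias is attained at every contamination level $k_n=o(n)$.

The results have some limits. They concern estimators based on James's transform, and not the roots of (\ref{KM}). Regularity is assumed of the model rather than of $\psi$, and the model must hold apart from the outliers. The bound $k_n$ must be supplied, and minimaxity refers to one linear function of $\theta$ at a time. In case (a) the competing estimators, like $\widehat G$, do not use the covariates of censored subjects; in cases (b) and (c) they may use all the data. Finally, the functions $\varphi_j$ and their number $m$ were chosen for generality, and we have not studied their finite-sample behaviour.

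\begin{thebibliography}{99}

\bibitem{ALMY} Agostinelli, C., Locatelli, I., Marazzi, A., and Yohai, V. J. (2017). Robust estimators of accelerated failure time regression with generalized log-gamma errors. {\em Computational Statistics and Data Analysis}, {\bf 107}, 92--106.

\bibitem{Ak} Akritas, M. G. (2000). The central limit theorem under censoring. {\em Bernoulli}, {\bf 6}, 1109--1120.

\bibitem{AK} Armstrong, T. B., and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. {\em Quantitative Economics}, {\bf 12}, 77--108.

\bibitem{Ba} Basak, I. (1993). A note on James' type robust estimators. {\em Communications in Statistics -- Theory and Methods}, {\bf 22}, 1069--1084.

\bibitem{BBJ} Basu, S., Basu, A., and Jones, M. C. (2006). Robust and efficient parametric estimation for censored survival data. {\em Annals of the Institute of Statistical Mathematics}, {\bf 58}, 341--355.

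\bibitem{Bi} Bickel, P. J. (1982). On adaptive estimation. {\em Annals of Statistics}, {\bf 10}, 647--671.

\bibitem{DR} Del\'eamont, P.-Y., and Ronchetti, E. (2022). Robust inference with censored survival data. {\em Scandinavian Journal of Statistics}, {\bf 49}, 1496--1533.

\bibitem{Do} Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\em Annals of Statistics}, {\bf 22}, 238--270.

\bibitem{GB} Ghosh, A., and Basu, A. (2014). Robust and efficient parameter estimation based on censored data with stochastic covariates. arXiv:1410.5170.

\bibitem{GB2} Ghosh, A., and Basu, A. (2019). Robust and efficient estimation in the parametric proportional hazards model under random censoring. {\em Statistics in Medicine}, {\bf 38}, 5283--5299.

\bibitem{Hu} Huber, P. J. (1968). Robust confidence limits. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 10}, 269--278.

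\bibitem{Ja} James, I. R. (1986). On estimating equations with censored data. {\em Biometrika}, {\bf 73}, 35--42.

\bibitem{LY} Le Cam, L., and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. {\em Annals of Statistics}, {\bf 16}, 483--520.

\bibitem{LMY} Locatelli, I., Marazzi, A., and Yohai, V. J. (2011). Robust accelerated failure time regression. {\em Computational Statistics and Data Analysis}, {\bf 55}, 874--887.

\bibitem{Lo} Lopez, O. (2011). Nonparametric estimation of the multivariate distribution function in a censored regression model with applications. {\em Communications in Statistics -- Theory and Methods}, {\bf 40}, 2639--2660.

\bibitem{R80} Rieder, H. (1980). Estimates derived from robust tests. {\em Annals of Statistics}, {\bf 8}, 106--115.

\bibitem{R94} Rieder, H. (1994). {\em Robust Asymptotic Statistics}. Springer, New York.

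\bibitem{Sh} Shen, L. Z. (1995). On optimal B-robust influence functions in semiparametric models. {\em Annals of Statistics}, {\bf 23}, 968--989.

\bibitem{S93} Stute, W. (1993). Consistent estimation under random censorship when covariables are present. {\em Journal of Multivariate Analysis}, {\bf 45}, 89--103.

\bibitem{S96} Stute, W. (1996). Distributional convergence under random censorship when covariables are present. {\em Scandinavian Journal of Statistics}, {\bf 23}, 461--471.

\bibitem{LR} van der Laan, M. J., and Robins, J. M. (2003). {\em Unified Methods for Censored Longitudinal Data and Causality}. Springer, New York.

\bibitem{vdV} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem{Wa} Wang, J. L. (1999). Asymptotic properties of M-estimators based on estimating equations and censored data. {\em Scandinavian Journal of Statistics}, {\bf 26}, 297--318.

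\end{thebibliography}
\end{document}
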